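# How Many Past Drawings Does a Lottery Syndicate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A syndicate that knows the ticket probabilities of a pure jackpot lottery with no take and no carryover can expect to beat an uncoordinated crowd. We ask how much it must know. The syndicate stakes $s$ dollars, may buy fractional tickets, and sees only $n$ past drawings. The $c$ members of the crowd pick independently from a common distribution, without reacting to those drawings. We require a positive expected gain against every such crowd, in every lottery whose ticket probabilities exceed an arbitrarily small preassigned bound. We prove that $s$ drawings always suffice and $s-4$ never do, whatever the number of tickets. For large $s+c$ the exact number needed is $s-\min\{3,\lfloor 16sc/(s+c)^2\rfloor\}$, provided $16sc/(s+c)^2$ stays away from 1, 2 and 3.

## 1 Introduction

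A syndicate that does not know the odds needs about one past drawing for each dollar it bets. Take a 1,000 number lottery with a crowd of 1,000 one-dollar bettors. The syndicate has only a list of the last 1,000 winning numbers. It bets almost a dollar on each entry, repeats included, and spreads the small remainder over all the tickets. If the lottery happens to be equiprobable and the crowd uses quick picks, then as the remainder shrinks the expected gain tends to
$$1{,}000\times 0.999^{2000}\approx 135.20 .$$
This is about half of the 26.41% return that Moffitt and Ziemba (2018a) obtain by buying one of each ticket. But the rule does not rely on the lottery being equiprobable. For any positive ticket probabilities and any crowd distribution, it wins once the remainder is small enough.

We work throughout with fractional tickets, no take, no carryover, and a crowd that does not react to the list. Winning means having a positive expected gain for all lotteries and crowds at once, in the sense of Section 3. There are three results.

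First, $s$ drawings suffice for a stake of $s$, regardless of the number of tickets and the size of the crowd.

Second, no rule can manage with $s-4$ drawings. So the best possible use of the data saves at most three drawings over copying the list.

Third, we find the exact saving in large betting pools, apart from three borderline ratios of $s$ to $c$. It is three drawings when $s$ and $c$ are within a factor of 3 of each other. It falls to two, one and none as their ratio passes $3$, $3+2\sqrt2$ and $7+4\sqrt3$. This too is uniform in the number of tickets.

## 2 Background and Related Work

Expected values for large lottery bets appear in Cook and Clotfelter (1993) and in Ciecka and Epstein (1996), who call the purchase of every combination the trump ticket. Moffitt and Ziemba (2018a) prove that the trump ticket beats an independent crowd in an equiprobable lottery. For other lotteries they show that fractional bets proportional to the ticket probabilities win. Their companion paper (2018b) treats the Canadian 6/49. Our model is theirs, except that the probabilities are unknown.

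Statistical studies such as Chernoff (1980) and Stern and Cover (1989) estimate what the crowd picks and take the drawing to be uniform. Bayraktar and Munk (2017) study large parimutuel bettors with given beliefs. Wijewardena and Neely (2024) study equally shared rewards with unknown means and bound the regret of a player who learns them over time. We know of no earlier result on how much data a given stake requires.

The closest mathematics concerns estimation under chi-squared loss. When the crowd bets with the true probabilities, Lemma 2 below reduces to the known risk formula for Laplace's add-one estimator (Kamath et al., 2015; Louati, 2025). Kamath et al. also find the minimax risk to first order. A difference of a few observations is invisible at that order, and our problem has the further feature of an opponent who exploits bias.

Two of our methods have statistical precedents. Appendix C uses a differential inequality for the bias, an idea of Hodges and Lehmann (1951). It was applied to multinomials by Olkin and Sobel (1979), and second-order counterparts are in Levit (1980) and Ghosh and Sinha (1981). The rule of Section 6 is an add-constant rule with small counts treated differently, a device used for entropy loss by Braess and Sauer (2004).

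## 3 Lotteries with Unknown Probabilities

All money wagered forms one jackpot, which is divided in proportion to the stakes on the winning ticket. If nobody holds that ticket, nobody is paid. Our notation is:

- $t\ge2$, the number of tickets.
- $p=(p_1,\dots,p_t)$, the distribution of the winning ticket. It is *positive* if every $p_i>0$.
- $s\ge1$ and $c\ge1$, the integer stakes of syndicate and crowd, and $N=s+c$.
- $q$, the distribution from which each crowd member independently picks one ticket.
- $X\sim Multin(n,p)$, the ticket counts in a *record* of $n$ past drawings.
- $f=(f_1,\dots,f_t)$, the syndicate's bets, with $f_i\ge0$ and $\sum f_i=s$.

A *rule* chooses $f$ from the record, possibly at random. It may use $s,c,t$, but not $p$ or $q$. The crowd's $q$ may depend on $p$ and on the rule. The record, the crowd's picks and the new drawing are independent.

We say that $n$ drawings *suffice* if for every $\delta\in(0,1/t)$ some rule has positive expected gain for all $q$ and all $p$ with $\min p_i\ge\delta$. The bound $\delta$ excludes degenerate lotteries, such as one whose outcome is certain. Let $n^*(s,c,t)$ be the least $n$ that suffices. Every larger $n$ also suffices, since drawings can be ignored.

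Let $K'\sim Multin(c-1,q)$ count the picks of all but one crowd member. The remaining member has expected payoff
$$\Psi=N\sum_{i=1}^t p_iq_i\,E\Big[\frac1{1+f_i+K_i'}\Big].\tag{1}$$
The syndicate's expected gain is at most $c(1-\Psi)$, with equality if it always bets something on every ticket. Call a rule *safe* if $\Psi\le1$ for all $p$ and $q$.

**Lemma 1 (Winning and Safety).**

(i) *If a rule $f(X)$ has $\Psi<1$ for all positive $p$ and all $q$, then $n$ drawings suffice.*

(ii) *If $n$ drawings suffice for $(s,c,t)$, then there is a safe rule $f(X)$ using $n$ drawings for $(s,c,2)$.*

*Proof:* Rules that are functions of $X$ form a compact set, and (1) is jointly continuous in the rule, $p$ and $q$.

(i) For small $\epsilon>0$, the rule $(1-\epsilon)f_i+\epsilon s/t$ still has $\Psi<1$ on the compact set where $\min p_i\ge\delta$. It covers every ticket, so its expected gain is positive there.

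(ii) Take a winning rule for each $\delta$ and replace it by its conditional mean given $X$. By convexity this does not increase $\Psi$. Any limit point as $\delta\to0$ is safe. Now restrict $p$ and $q$ to tickets 1 and 2, and move all other stakes to ticket 1. This cannot increase $\Psi$ either. ∎

## 4 A Simple Rule: Replay the Record

The *replay rule* has $n=s$ and $f=X$. Write $\Psi_0$ for its value of (1), and put
$$\tau=\frac{s}{N-1},\qquad m_i=\tau p_i+(1-\tau)q_i .$$

**Lemma 2 (The Crowd's Loss against Replay).** *For positive $p$ and any $q$,*
$$1-\Psi_0\ \ge\ \sum_{i=1}^t\frac{\tau(1-\tau)(p_i-q_i)^2+p_iq_i(1-m_i)^N}{m_i},\tag{2}$$
*with equality when $q=p$.*

*Proof:* Use $1/(1+k)=\int_0^1(1-u)^k\,du$ and then the arithmetic-geometric mean inequality:
$$
\begin{aligned}
E\Big[\frac1{1+X_i+K_i'}\Big]&=\int_0^1(1-p_iu)^s(1-q_iu)^{c-1}du\\
&\le\int_0^1(1-m_iu)^{N-1}du=\frac{1-(1-m_i)^N}{Nm_i}.
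\end{aligned}\tag{3}
$$
Equality holds if $p_i=q_i$. Substitute (3) in (1) and sum the identity
$$\frac{p_iq_i}{m_i}=m_i+(1-2\tau)(p_i-q_i)-\tau(1-\tau)\frac{(p_i-q_i)^2}{m_i}.$$
∎

**Theorem 1 (One Drawing per Dollar).** *For all $s,c\ge1$ and $t\ge2$, $n^*(s,c,t)\le s$.*

*Proof:* For positive $p$, every $m_i$ lies in $(0,1)$, and some $q_i$ is positive. So the right side of (2) is positive, and Lemma 1(i) applies. ∎

The figure in the Introduction is $c(1-\Psi_0)$ with $s=c=t=1000$ and $p=q$ uniform.

The same rule wins with a carryover $a$ and a take $x$ whenever $a/N\ge x$, because the jackpot is then at least $N$. This is the condition that Moffitt and Ziemba (2018a) give for known $p$.

**Proposition 1.1 (Uniqueness of Replay).** *Let $n=s$. Among rules that are functions of $X$, replay is the only one that is safe for every crowd size $c$.*

*Proof:* Replay is safe by Lemma 2 and continuity. Let $f$ be safe for every $c$, and let $p,q$ be positive. As $c\to\infty$, the crowd's count $K_i$ on ticket $i$ satisfies $K_i/c\to q_i$, with exponentially small deviation probabilities. Hence $N\,E[f_i/(f_i+K_i)]\to E[f_i]/q_i$, and
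$$c(1-\Psi)\to\sum_i\frac{p_iE[f_i]}{q_i}-s .$$
The limit is nonnegative and vanishes at $q=p$, so its partial derivatives in the $q_i$ are all equal there. Thus $E[f_i]=sp_i=E[X_i]$ for all positive $p$. The multinomial probabilities are linearly independent functions of $p$, so $f=X$. ∎

### 4.1 Intuition Behind the Replay Rule

When $q=p$, a replaying syndicate behaves like $s$ more members of the crowd. The two sides have the same return, and both lose only because the jackpot sometimes goes unclaimed. A token stake on every ticket collects that jackpot at almost no cost. Lemma 2 shows that the crowd cannot escape its loss by changing $q$.

## 5 Short Records in Lotteries of Any Size

**Theorem 2 (Too Few Drawings).** *Let $n\le s-2t$. Draw $p$ from the Dirichlet distribution with all parameters $3/2$, and let $q=p$. Then every rule has negative expected gain on average over $p$.*

*Proof:* We may assume $n=s-2t$. It is enough to show that the average of $\Psi$ exceeds 1.

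Given the record, $f$ and $K'$, the vector $p$ is Dirichlet with parameters $\alpha_i=X_i+K_i'+3/2$. Their sum is $A=N-1-t/2$. The conditional mean of $p_i^2$ is $\alpha_i(\alpha_i+1)/(A(A+1))$. The denominators in (1) sum to $N+t-1$, so Cauchy–Schwarz gives
$$E[\Psi]\ \ge\ \frac{N\,E\big[\big(\sum_i\sqrt{\alpha_i(\alpha_i+1)}\big)^2\big]}{A(A+1)(N+t-1)}.\tag{4}$$
By Lagrange's identity the square in (4) equals $A(A+t)-\Delta$, where
$$
\begin{aligned}
\Delta&=\sum_{i<l}\Big(\sqrt{\alpha_i(\alpha_l+1)}-\sqrt{\alpha_l(\alpha_i+1)}\Big)^2\\
&\le\sum_{i<l}\frac{(\alpha_i-\alpha_l)^2}{4\alpha_i\alpha_l}=\frac14\Big(A\sum_i\frac1{\alpha_i}-t^2\Big).
\end{aligned}
$$
The mean of $1/p_i$ is $3t-2$, and its conditional mean is $(A-1)/(\alpha_i-1)$. Therefore $E[1/(\alpha_i-1)]=(3t-2)/(A-1)$. Jensen's inequality for $y\mapsto y/(1+y)$ now gives $E[1/\alpha_i]\le(3t-2)/(A+3t-3)$. Consequently
$$E[\Delta]\le\frac{t(t-1)A}{2(A+3t-3)}<\frac{t(t-1)A}{2N},$$
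because $3t-3>1+t/2$. Since $N(A+t)-t(t-1)/2=(A+1)(N+t-1)$, inequality (4) yields $E[\Psi]>1$. ∎

**Corollary 2.1 (At Most Three Drawings Can Be Saved).** *For all $s,c\ge1$ and $t\ge2$,*
$$s-3\le n^*(s,c,t)\le s .$$

*Proof:* If some $n\le s-4$ sufficed, Lemma 1(ii) would give a safe rule for two tickets. The proof of Theorem 2 shows that none exists. The upper bound is Theorem 1. ∎

## 6 Large Betting Pools

All four values allowed by Corollary 2.1 occur.

**Theorem 3 (The Exact Saving).** *Fix $j\in\{1,2,3\}$. Let $(s,c,t)$ run through a sequence with $s\ge j$, $N\to\infty$ and $s/N\to\sigma\in[0,1]$, where $t\ge2$ may vary arbitrarily.*

(i) *If $j<16\sigma(1-\sigma)$, then eventually $s-j$ drawings suffice.*

(ii) *If $j>16\sigma(1-\sigma)$, then eventually $s-j$ drawings do not suffice.*

The proof is in Appendices A–C. The rule used for part (i) is explicit. Put
$$\lambda=\frac1{4\sigma(1-\sigma)}\in[1,\infty].$$
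When $j<4/\lambda$ we can choose $\gamma>0$ with
$$\lambda\gamma<1,\qquad 4\lambda\gamma^2>j.\tag{5}$$
Let $n=s-j$, and let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. The syndicate gives each ticket a bonus $w_i$ and bets the rest in proportion to the record:
$$w_i=\gamma\frac{H_{X_i}}{H_n},\qquad W=\sum_iw_i,\qquad f_i=w_i+(s-W)\frac{X_i}{n}.\tag{6}$$
It then adds the token stakes of Lemma 1(i).

**Corollary 3.1 (The Number of Drawings Needed).** *For each $\epsilon>0$ there is an $N_0$ with the following property. If $N\ge N_0$ and $16sc/N^2$ is at distance at least $\epsilon$ from $1$, $2$ and $3$, then for every $t\ge2$*
$$n^*(s,c,t)=s-\min\Big\{3,\Big\lfloor\frac{16sc}{(s+c)^2}\Big\rfloor\Big\}.$$

*Proof:* A sequence of exceptions with $N\to\infty$ would have a subsequence on which $s/N$ converges. This contradicts Theorem 3 and Corollary 2.1. ∎

**Table 1: Drawings Needed in a Large Pool.**

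| Limiting ratio $r=\max(s/c,\,c/s)$ | $n^*$ |
|---|---|
| $r<3$ | $s-3$ |
| $3<r<3+2\sqrt2\approx5.83$ | $s-2$ |
| $3+2\sqrt2<r<7+4\sqrt3\approx13.93$ | $s-1$ |
| $r>7+4\sqrt3$ | $s$ |

### 6.1 Intuition Behind the Saving

This paragraph is informal. Take two tickets with probabilities $p$ and $1-p$, and let the syndicate's mean bet on the first be $sp+b(p)$. With $j$ drawings missing, safety amounts to
$$j+2b'+\frac{\lambda b^2-(1-2p)b}{p(1-p)}\le0 .$$
Leaning toward the trump ticket makes $b'$ negative and reduces the noise in the bets. It also creates a bias. The factor $\lambda$ measures how well the crowd can exploit that bias, and it is least when the two sides stake the same amount. The choice $b=(1-2p)/\lambda$ removes the last term and leaves $j\le4/\lambda=16\sigma(1-\sigma)$. The harmonic numbers in (6) withdraw the bonus gradually from tickets that are rarely seen.

## 7 Conclusion

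With fractional tickets and an independent crowd, a syndicate does not need to know the ticket probabilities. It needs one past drawing per dollar staked, less at most three. The requirement is set by the stake, and the number of tickets does not enter it.

These results concern the sign of the expected gain, which can be very small. The lower bounds apply to whole tickets as well, but the winning rules use fractional ones. We have not estimated $N_0$, and some errors in our proof decay only like $1/\log N$. The three borderline ratios in Table 1 remain undecided.

## Appendix A: Comparison with Replay

Work along the sequence of Theorem 3, with $n=s-j$ and positive $p$. Let $Y\sim Multin(j,p)$ be independent of everything else, so that $X+Y$ is a record of length $s$. Put $g=f-X$. Then $\sum g_i=\sum Y_i=j$.

For a single ticket we drop the index and write
$$\mu=Np,\quad\nu=Nq,\quad d=\nu-\mu,\quad v=p(1-p),\quad Z=1+X+K',$$
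$$\xi=X-np,\qquad\omega=K'-(c-1)q,\qquad\zeta=\xi+\omega,$$
$$R(y,z)=1-\frac{\mu\nu}{(Z+y)(Z+z)} .$$
By (1), $N(\Psi-\Psi_0)=\sum_iT_i$, where
$$T=E\Big[\frac{\mu\nu}{Z+g}-\frac{\mu\nu}{Z+Y}+g-Y\Big]=E[(g-Y)R(g,Y)].\tag{7}$$

Fix $\epsilon\in(0,1/10)$ and a large $L=L(\epsilon)$. Call a ticket *regular* if $\mu\ge L$ and $|d|\le\epsilon\mu$. For a regular ticket, let $\mathcal G$ be the event $|\xi|,|\omega|\le\mu^{3/5}$. Bernstein's inequality gives
$$P[\mathcal G^c]\le4\exp(-\mu^{1/5}/5),\qquad \|\xi\|_r,\ \|\omega\|_r\le C_r\sqrt\mu\quad(r\ge1).\tag{8}$$

**Lemma 3 (Expansion of $R$).** *Far enough along the sequence, for a regular ticket, on $\mathcal G$, and for $|y|,|z|\le\epsilon\mu$,*
$$\mu R(y,z)=Q(y,z)+O\big(\epsilon(1+|y|+|z|+|d|)\big)$$
*with an absolute implied constant, where*
$$Q(y,z)=(1-2\sigma)d+2\zeta+2-2(j+1)p+y+z-3\zeta^2/\mu .$$

*Proof:* We have $Z+y=\mu(1+u_y)$, where
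$$u_y=\frac{\zeta+r_y}{\mu},\qquad r_y=\frac{c-1}{N}d+1-(j+1)p+y .$$
For large $L$, $|\zeta|\le\epsilon\mu$, $|r_y|\le3\epsilon\mu$ and $|\zeta|^3\le\epsilon\mu^2$. Therefore
$$
\begin{aligned}
\mu R&=\mu-(\mu+d)\big(1-u_y-u_z+u_y^2+u_yu_z+u_z^2+O(|u_y|^3+|u_z|^3)\big)\\
&=-d+2\zeta+r_y+r_z-3\zeta^2/\mu+O\big(\epsilon(1+|r_y|+|r_z|+|d|)\big).
\end{aligned}
$$
Finally, $(c-1)/N\to1-\sigma$. ∎

## Appendix B: Proof of Theorem 3(i)

We show that rule (6) has $\Psi<1$ for all positive $p$ and all $q$. Lemma 1(i) then finishes the proof.

Here $0<\sigma<1$, so $n$ and $c$ are of order $N$. By (5), $j/4<\gamma<1$ and $\eta=1-\lambda\gamma>0$. Write $H=H_n$. Constants $C$ and implied constants depend only on $\sigma$ and $\gamma$. We take $\epsilon$ small, then $L$ large, and then go far along the sequence. None of these choices depends on $t$, $p$ or $q$.

By (2) and (7),
$$N(\Psi-1)\le\sum_i(T_i-S_i),\qquad S=\frac{\tau(1-\tau)d^2+\mu\nu(1-m)^N}{Nm}.\tag{9}$$
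Let $k$ be the number of regular tickets. Let $M\le2N$ be the sum of $\mu_i+\nu_i$ over the others.

### B.1 Irregular Tickets

An irregular ticket has $S\ge\kappa(\mu+\nu)$ for some $\kappa=\kappa(\sigma,\epsilon,L)>0$. Indeed, if $|d|>\epsilon\mu$, then $|d|\ge\epsilon(\mu+\nu)/3$ and the first term of $S$ gives the bound. Otherwise $\mu<L$ and $m\le2L/N$, and the second term is at least $e^{-4L}(\mu+\nu)/3$.

Since $w_i\le X_i/H$, we have $W\le n/H$. So $f_i\ge0$, and
$$|j-W|/n\le3/H,\qquad|g_i|\le4X_i/H .$$
Thus $Z+g\ge Z/2$ and $|R(g,Y)|\le1+2\mu\nu/((1+X)(1+K'))$. As in (3), $qE[1/(1+K')]\le1/c$ and $pE[1/(1+X)]\le1/(n+1)$. Hence every ticket satisfies
$$|T|\le E\Big[|g-Y|\Big(1+\frac{C\mu}{1+X}\Big)\Big]\le\frac{C\mu}{H}.\tag{10}$$
The irregular tickets therefore contribute at most $-(\kappa-C/H)M$ to (9). This settles the case $k=0$.

Suppose $k=1$, with ticket 1 regular. Then $M\ge N(1-p_1)>0$. Because $\sum(g_i-Y_i)=0$,
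$$|g_1-Y_1|\le4(n-X_1)/H+j-Y_1 .$$
Also $E[(n-X_1)/(1+X_1)]\le(1-p_1)/p_1$. The first inequality in (10) now gives $|T_1|\le CM/H$, so (9) is again negative. From now on $k\ge2$.

### B.2 Moments of the Bonuses

Bars denote means. We have
$$\bar w(p)=\frac\gamma H\sum_{l=1}^n\frac{1-(1-p)^l}{l},\tag{11}$$
since both sides vanish at 0 and have derivative $\gamma(1-(1-p)^n)/(Hp)$. So $\bar w(p)$ is increasing, and $\bar w(p)/p$ decreases to $\gamma$ at $p=1$. In particular $\bar W\ge\gamma$. For fixed $p>0$, $\bar w(p)\to\gamma$ as $n\to\infty$. The terms with $l\ge1/p$ show that $1/H\le\epsilon\bar w$ for regular tickets, if $L$ is large.

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_rE[(F-F_r)^2]$, where $F$ is a function of independent drawings and $F_r$ is any function not involving the $r$th (Boucheron et al., 2013, Theorem 3.1). Deleting a drawing of ticket $i$ lowers both $w_i$ and $W$ by $\gamma/(HX_i)$. With $\theta_i=P[X_i\ge1]$, this gives
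$$\operatorname{Var}w_i\le\frac1{H^2},\qquad\operatorname{Var}W\le\frac{\gamma^2}{H^2}\sum_i\theta_i\le\frac{\bar W}{H}\le\epsilon^2\bar W^2.\tag{12}$$

Let $X'\sim Multin(n-1,p)$, and let $\mathbf 1_l$ be the $l$th unit vector. Any function $F$ of the counts satisfies
$$E[F\xi_i]=np_i\,E\Big[F(X'+\mathbf 1_i)-\sum_lp_lF(X'+\mathbf 1_l)\Big].$$
Since $np_lE[1/(1+X_l')]=\theta_l$, we obtain
$$E[w_i\xi_i]=\frac\gamma H(1-p_i)\theta_i,\qquad E[W\xi_i]=\frac\gamma H\Big(\theta_i-p_i\sum_l\theta_l\Big).\tag{13}$$
Note that $\sum_l\theta_l\le k+M$.

### B.3 Regular Tickets

For a regular ticket put $\beta=\bar w-\bar Wp$ and $\rho=\bar w+\bar Wp$. Then $|\beta|\le\rho$ and $p\le4\rho$. We have
$$g-jp-\beta=(w-\bar w)-(W-\bar W)p+(j-W)\xi/n .$$
On $\mathcal G$, $|\xi|/n\le C\epsilon p$. Off $\mathcal G$, the last term has $L^2$ norm at most $3/H$, by (8). So (12) gives
$$\|g-jp-\beta\|_2\le C\epsilon\rho.\tag{14}$$
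By (8), (12) and (13),
$$
\begin{aligned}
E[g\xi]&=E[w\xi]-pE[W\xi]+E[(j-W)\xi^2]/n\\
&\le(j-\bar W)v+C\epsilon\rho+p^2(k+M)/H .
\end{aligned}\tag{15}
$$

On $\mathcal G$, $|g|\le8\mu/H\le\epsilon\mu$ and $Y\le\epsilon\mu$, so Lemma 3 applies. Off $\mathcal G$, use $|g-Y|\le4X/H+Y$ and bound $\mu R$ and $Q$ by polynomials in $\mu,X,K'$. By (8) and the independence of $Y$, that event contributes at most
$$C(1/H+p)\mu^C\exp(-\mu^{1/5}/10)\le\epsilon\rho .$$
Using (14) and $E[Y],E[Y^2]\le Cp$ for the remaining error, we get
$$\mu T=E[(g-Y)Q(g,Y)]+O\big(\epsilon(\rho+\rho^2+d^2)\big).$$

To evaluate this, note that $E[(g-Y)\zeta]=E[g\xi]$ and $E[\zeta^2]=\mu(1-p)+O(\epsilon\mu)$. From (8) and (14),
$$
\begin{aligned}
E[g-Y]&=\beta+O(\epsilon\rho),\\
E[g^2-Y^2]&=2jp\beta+\beta^2-jv+O(\epsilon\rho^2),\\
E[(g-Y)\zeta^2]/\mu&=(1-p)\beta+O(\epsilon\rho).
\end{aligned}
$$
Together with (15), these give
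$$\mu T\le(1-2\sigma)d\beta+(j-2\bar W)v-(1-p)\beta+\beta^2+C\epsilon(\rho+\rho^2+d^2)+\frac{2p^2(k+M)}H.$$

Next, $\mu S\ge(1/(4\lambda)-\epsilon)d^2$. Since $(1-2\sigma)^2=1-1/\lambda$,
$$\max_d\Big\{(1-2\sigma)d\beta-\Big(\frac1{4\lambda}-C\epsilon\Big)d^2\Big\}=(\lambda-1+O(\epsilon))\beta^2 .$$
Subtract $\mu S$, divide by $p$ and substitute for $\beta$:
$$
\begin{aligned}
N(T-S)\le{}&(1-p)(j-\bar W)+\bar w-\frac{\bar w(1-\lambda\bar w)}p-2\lambda\bar w\bar W+\lambda\bar W^2p\\
&+C\epsilon\frac{\rho+\rho^2}{p}+\frac{2p(k+M)}{H}.
\end{aligned}\tag{16}
$$

### B.4 Summing over Tickets

Let $B=\sum\bar w_i$, $V=\sum\bar w_i/p_i$ and $\Pi=\sum p_i$, with all three sums taken over regular tickets. Then
$$0\le\bar W-B\le M/H,\qquad1-\Pi\le M/N,\qquad B\le k\le V/\gamma .$$
The numbers $p_i$ and $\bar w_i/p_i$ are oppositely ordered, so Chebyshev's sum inequality gives $kB\le V$. It follows that the second line of (16) sums to at most
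$$C\epsilon(V+k\bar W+\bar W^2)+2(k+M)/H\le C\epsilon V+CNM/H .$$
For the first line, use $1-\lambda\bar w_i\ge\eta$ together with
$$(k-\Pi)(j-\bar W)\le(k-1)(j-B)+3M/N,$$
$$\Pi\bar W^2-2B\bar W\le-B^2+M^2/H^2 .$$
Adding the irregular tickets gives
$$N^2(\Psi-1)\le(k-1)(j-B)+B-\lambda B^2-(\eta-C\epsilon)V-(\kappa-C/H)NM .$$
Take $C\epsilon\le\eta/2$ and then $C/H\le\kappa$. It remains to prove
$$(k-1)(j-B)+B-\lambda B^2<\eta V/2.\tag{17}$$

If $B\ge j$, the left side is at most 0, and (17) holds. Suppose $B<j$, and put $p_0=\eta\gamma/50$. Eventually $\bar w(p_0)>\max(j/4,\gamma/2)$, so at most three regular tickets have $p_i\ge p_0$. Let $k_0$ be the number of other regular tickets.

If $k_0\ge1$, each of these has $\bar w_i/p_i\ge\gamma/(2p_0)=25/\eta$. The right side of (17) is then at least $12.5k_0$. The left side is at most $kj\le3(k_0+3)\le12k_0$.

If $k_0=0$, then $k$ is 2 or 3, and $B=k\gamma+o(1)$ uniformly. The left side of (17) tends to $j-4\lambda\gamma^2$ or to $2j-3\gamma-9\lambda\gamma^2$, respectively. Both are negative by (5). ∎

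## Appendix C: Proof of Theorem 3(ii)

Suppose $s-j$ drawings suffice along a subsequence. By Lemma 1(ii) there are safe rules $f(X)$ for two tickets. We show that $j\le4/\lambda$.

### C.1 An Inequality for the Bias

Let $p=p_1$ range over a compact subinterval of $(0,1)$. Primes on functions of $p$ denote derivatives, so $v'=1-2p$. The bias $b(p)=E[g_1]-jp$ is a polynomial, which depends on $N$.

Fix bounded measurable functions $\beta(p)$ and $d(p)$, and let the crowd use $q_1=p+d/N$. All $o(1)$ terms below are uniform in $p$.

Expanding $y\mapsto\log(1-yu)$ about $m_i$ shows that the ratio of the first integrand in (3) to the second is at least $1-Cu^2/N$. So (3) is an equality up to $O(N^{-4})$, and
$$N^2(\Psi_0-1)=-\sigma(1-\sigma)d^2/v+o(1).\tag{18}$$

Put $\beta_1=-\beta_2=\beta$, $h_i=jp_i+\beta_i$ and $e_i=g_i-h_i$. Then $e_2=-e_1$. For either ticket, on $\mathcal G$, the integrand of (7) equals
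$$(h-Y)R(h,Y)+eR(h,h)+\frac{\mu\nu e^2}{(Z+h)^2(Z+g)} .$$
The last term is at least $e^2/(2N)$, because $Z+g\le N$. Since $\mu$ is of order $N$ and $h,Y,d$ are bounded, Lemma 3 applies with error $o(1)$. Off $\mathcal G$, the integrand of (7), $e$ and $Q$ are bounded by powers of $N$, so that event is negligible by (8). Hence
$$NT_i\ge\frac1{p_i}E\big[(h_i-Y_i)Q_i(h_i,Y_i)+e_iQ_i(h_i,h_i)\big]+\frac14E[e_i^2]-o(1).\tag{19}$$
Here an error $o(1)E|e_i|$ has been absorbed into the square.

For either ticket, direct calculation gives
$$
\begin{aligned}
E[(h-Y)Q(h,Y)]&=(1-2\sigma)d\beta-(1-p)\beta+\beta^2-jv+o(1),\\
E[Q(h,h)\mid X]&=(1-2\sigma)d+2\beta-(1-p)+2\xi-3(\xi^2-nv)/\mu+o(1).
\end{aligned}
$$
Also $E[e_1]=b-\beta$. Differentiating the binomial probabilities gives
$$E[e_1\xi_1]=v(j+b'),\qquad E[e_1(\xi_1^2-nv)]=v\big(v(j+b')\big)' .$$
The quantities $d,\beta,e,\xi$ change sign between the two tickets. Add (18) and the two inequalities (19), and use $E[e_i^2]\ge(b-\beta)^2$. Safety then implies
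$$
\begin{aligned}
o(1)\ge{}&j+2b'+\frac{(1-2\sigma)db-\sigma(1-\sigma)d^2+2b\beta-\beta^2-v'b}{v}\\
&+\frac{(b-\beta)^2}2-\frac{3v'}{Nv}\big(v(j+b')\big)' .
\end{aligned}\tag{20}
$$

Now set
$$\ell=\min(\lambda,5),\qquad d=2\ell(1-2\sigma)\beta,\qquad\Lambda=1+\ell(1-2\sigma)^2 .$$
Then $\Lambda=\lambda$ if $\lambda\le5$, and $\Lambda>5$ otherwise. Since $4\sigma(1-\sigma)\ell\le1$, the numerator in the first line of (20) is at least $\Lambda(2b\beta-\beta^2)-v'b$.

### C.2 Eliminating the Bias

Let $\psi\ge0$ be smooth with compact support in $(0,1)$. Integrate (20) against $\pi=\psi^4$. Since $|\pi|+|\pi'|+|\pi''|\le C\psi^2$, two integrations by parts bound the contribution of the last term by
$$\frac CN\int\psi^2(1+|b|)\le\frac {C'}N\Big(1+\int\pi(b-\beta)^2\Big).$$
Define $\beta^*=(v\pi'/\pi+v'/2)/\Lambda$ where $\pi>0$. Integrating $2\pi b'$ by parts, we obtain
$$o(1)\ge\int\pi\Big[j+\frac\Lambda v\big(2b(\beta-\beta^*)-\beta^2\big)+\frac{(b-\beta)^2}4\Big].$$
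Minimize the integrand over $b$. The result no longer depends on $N$, so
$$0\ge\int\pi\Big[j+\frac\Lambda v(\beta^2-2\beta\beta^*)-\frac{4\Lambda^2}{v^2}(\beta-\beta^*)^2\Big].$$
This holds for every bounded $\beta$. The function $\pi(\beta^*)^2$ is bounded, so we may let $\beta$ run through truncations of $\beta^*$. We obtain
$$j\Lambda\int\pi\le\int\frac\pi v\Big(\frac{v\pi'}\pi+\frac{v'}2\Big)^2.\tag{21}$$

Finally take $\psi=v^{1/8}\chi$. Here $\chi$ runs through smooth cutoffs with values in $[0,1]$, equal to 1 on intervals that exhaust $(0,1)$, and with $|v\chi'|$ uniformly bounded. By dominated convergence, the right side of (21) is
$$\int v^{-1/2}(v'\chi^2+4v\chi\chi')^2\ \longrightarrow\ \int_0^1v^{-1/2}(v')^2=4\int_0^1v^{1/2},$$
where the last step is integration by parts with $v''=-2$. The left side tends to $j\Lambda\int_0^1v^{1/2}$. Thus $j\Lambda\le4$. This forces $\Lambda=\lambda$, and so $j\le4/\lambda=16\sigma(1-\sigma)$. ∎
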